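# THE MEAN FUNCTION OF A COMPOUND POISSON PROCESS IN TRANSLATION-INVARIANT MODELS: PARAMETRIC RATE OR NO GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compound Poisson process is observed once on $[0,n]$. Its intensity lies in a known class of bounded functions that contains the constants and is closed under sums, positive multiples and time shifts. We determine the minimax mean-squared error for the mean function, normalized by the supremum of the intensity and the second moment of the marks. Only two behaviours occur. If the spectrum of the class has finite Beurling–Malliavin density, the risk is asymptotic to an explicit constant divided by $n$. Otherwise the risk does not decrease with $n$ at all. We also give upper and lower bounds for every $n\ge1$ in terms of the clusters of the spectrum, and an exactly unbiased minimax estimator. No smoothness, separation or Diophantine condition is assumed.

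2020 Mathematics Subject Classification: 62M09, 62C20, 60G55, 42A65.

Keywords and phrases: compound Poisson process, mean function, unbiased estimation, minimax risk, Beurling–Malliavin density.

## 1. Introduction

Let $N$ be a Poisson process on $[0,\infty)$ with unknown intensity $\lambda$. Let $X_1,X_2,\dots$ be i.i.d. marks, independent of $N$, with unknown mean $\mu$ and variance $\sigma^2$, where $0<\mathbf EX_1^2<\infty$. The compound process and its mean function are

$$Y(t)=\sum_{i=1}^{N(t)}X_i,\qquad \psi(t)=\mu\Lambda(t),\qquad \Lambda(t)=\int_0^t\lambda(s)\,ds .$$

The data are the points of one realization in $[0,n]$, together with their marks.

Without structure, observations after time $t$ say nothing about $\Lambda(t)$. For an intensity with known period, Ruhiyat, Mangku and Purnaba [12] estimated $\psi(t)$ consistently, and Mangku, Ruhiyat and Purnaba [8] obtained a mean-squared error of order $1/n$. We ask which structures can take the place of periodicity.

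We assume that $\lambda$ belongs to a known class $\mathcal C$ of bounded nonnegative measurable functions on $\mathbb R$ such that $1\in\mathcal C$ and

$$af+bg\in\mathcal C,\qquad f(\cdot+s)\in\mathcal C\qquad(f,g\in\mathcal C,\ a,b\ge0,\ s\in\mathbb R).\tag{1.1}$$

Thus the model contains the homogeneous processes and is stable under superposition, thinning and a change of time origin. Examples are cyclic intensities, sums of cycles of arbitrary shape with incommensurable periods, and almost periodic intensities with prescribed frequencies. We solve the estimation problem for every such class. Boundedness is an additional restriction compared with [8], where local integrability suffices.

Doubly periodic intensities were studied in [5]. Finite trigonometric sums with unknown but separated frequencies were treated in [13] and [2]. Holevo [6] found asymptotic variances of best unbiased estimators for almost periodic signals in stationary noise, under a condition on the frequencies. For finitely many arbitrary frequencies, sharp-order endpoint bounds in terms of their number are known; see [3] and, for one-sided filters, [10]. Those bounds become void for infinite spectra.

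The closest result in analysis is the theorem of Beurling and Malliavin [1], which decides whether a system of exponentials is complete on an interval. It gives no rate. We need, and prove, a two-sided estimate for the projection of a fixed function onto such a system. Three ideas in the proof come from earlier work. Lemma 2 adapts Nazarov's regularization by polynomially decaying tails [9]. The use of a Toeplitz kernel in Lemma 3 follows the approach described in [7]. Lemma 4 is a quantitative form of the necessity half of [1].

Section 2 gives the estimator and the theorems. Section 3 contains four lemmas, from which the theorems are derived in Section 4.

## 2. The Estimator and Results

Let $\mathcal M$ be the weak-* closure in $L^\infty(\mathbb R)$ of the complex span of $\mathcal C$. The *spectrum* of the model is

$$S=\{\xi\in\mathbb R:\ e^{-i\xi s}\in\mathcal M\}.$$

It is symmetric and contains $0$. Let $\mathcal E_n$ be the closed span in $L^2[0,n]$ of the functions $e^{-i\xi s}$, $\xi\in S$, and let $P_n$ be the orthogonal projection onto $\mathcal E_n$. For $0<t\le n$ put $h_t=\mathbf 1_{[0,t]}$ and $w_n=P_nh_t$, a real function. The estimator is

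$$\hat\psi_n(t)=\hat\Lambda_n(t)\,\hat\mu_n,\qquad \hat\Lambda_n(t)=\int_0^nw_n\,dN,\qquad \hat\mu_n=\frac1{N(n)}\sum_{i=1}^{N(n)}X_i,\tag{2.1}$$

with $\hat\mu_n=0$ if $N(n)=0$. We measure difficulty by

$$\mathcal R_n(t)=\inf_{\tilde\psi}\ \sup\ \frac{\mathbf E(\tilde\psi-\psi(t))^2}{\|\lambda\|_\infty\,\mathbf EX_1^2}.\tag{2.2}$$

The infimum is over all estimators. The supremum is over nonzero $\lambda\in\mathcal C$ and all mark distributions. The trivial estimator $Y(t)$ has worst-case risk $t$.

A sequence of disjoint bounded intervals $I_k$ is *long* if $\sum_k|I_k|^2/(1+\operatorname{dist}(0,I_k)^2)=\infty$. The *Beurling–Malliavin density* $D(S)$ is the supremum of the $d\ge0$ for which some long sequence satisfies $\#(S\cap I_k)\ge d|I_k|$ for all $k$. We set $D(S)=\infty$ if $S$ has a finite accumulation point. Finally, write

$$b_t(\xi)=\int_0^te^{i\xi s}\,ds .$$

**Theorem 1** (Dichotomy)**.** *Let $\mathcal C$ satisfy* (1.1). *For $0<t\le n$, the estimator* (2.1) *is unbiased and attains the risk* (2.2). *Moreover:*

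(a) *If $D(S)<\infty$, then for every $t>0$,*

$$\lim_{n\to\infty}n\,\mathcal R_n(t)=v(t):=\sum_{\xi\in S}|b_t(\xi)|^2\in(0,\infty).\tag{2.3}$$

(b) *If $D(S)=\infty$, then $\mathcal R_n(t)=t$ whenever $0<t\le n$. In addition, every estimator that is unbiased throughout the model has variance at least $\mu^2\theta t$ at the constant intensity $\theta>0$.*

The next theorem holds for finite $n$. Write $\langle x\rangle=1+|x|$. For $\kappa>0$ and $\xi\in S$, let $m_\kappa(\xi)$ be the supremum of the integers $m\ge1$ such that some closed interval of length $m/\kappa$ contains $\xi$ and at least $m$ points of $S$. Put

$$Q(\kappa)=\frac1\kappa\sum_{\xi\in S}\frac{m_\kappa(\xi)}{\langle\xi\rangle^2}\in(0,\infty].\tag{2.4}$$

**Theorem 2** (Risk at every record length)**.** *For $0<\epsilon\le1/2$ there is a constant $C$, depending only on $\epsilon$, such that for every class satisfying* (1.1) *and every $n\ge1$,*

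$$\frac1C\min\Big\{1,\ Q\Big(\frac{(1+\epsilon)n}{2\pi}\Big)\Big\}\le\sup_{0<t\le1}\mathcal R_n(t)\le C\,Q\Big(\frac{(1-\epsilon)n}{2\pi}\Big).\tag{2.5}$$

So a group of $m$ frequencies near $x$, too close together for the record to resolve, costs about $m^2/(n\langle x\rangle^2)$, and these costs add.

For the last theorem, let $M[f]=\lim_{n\to\infty}n^{-1}\int_0^nf$ and

$$g_R(s)=\sum_{\xi\in S,\ |\xi|\le R}b_t(\xi)e^{-i\xi s}.$$

**Theorem 3** (Asymptotic variance and normality)**.** *Let $\mathcal C$ satisfy* (1.1), *let $D(S)<\infty$, and fix $\lambda\in\mathcal C$ and $t>0$. Then $\theta=M[\lambda]$ and $\Gamma(t)=\lim_{R\to\infty}M[g_R^2\lambda]$ exist. If $\theta>0$, then*

$$\lim_{n\to\infty}n\,Var(\hat\psi_n(t))=\mu^2\Gamma(t)+\frac{\sigma^2\Lambda(t)^2}{\theta},\tag{2.6}$$

*and $\sqrt n(\hat\psi_n(t)-\psi(t))$ converges in law to a centered normal variable with this variance.*

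The risk (2.2) places no prior bound on the level of $\lambda$. If such a bound is known and bias is allowed, Theorem 1(b) does not rule out consistent estimation.

**Example 1** (One cycle)**.** For period $\tau$, we have $S=(2\pi/\tau)\mathbb Z$. If $n/\tau$ is an integer, (2.1) is the estimator of [8], which is therefore exactly minimax. Write $t=k\tau+t_r$ with $0\le t_r<\tau$. Then $g_R\to\tau(k+\mathbf 1_{[0,t_r)})$ in $L^2[0,\tau]$, so

$$\Gamma(t)=\tau\big(k^2\tau\theta+(2k+1)\Lambda(t_r)\big).$$

Thus (2.6) recovers the leading term of [8, Theorem 2]. The conditioning argument in Lemma 1 also shows that the estimator of [8] has zero bias. The exponentially small bias stated there comes from replacing conditional means by unconditional ones in its equation (4.1).

**Example 2** (Several cycles)**.** Let $\lambda$ be a sum of bounded cycles with periods $\tau_1,\dots,\tau_d$, and put $L=\sum\tau_j$. An interval of length $r$ contains at most $d+rL/2\pi$ frequencies. Hence $m_{n/4\pi}\le2d$ for $n\ge4L$. Also $\sum_S\langle\xi\rangle^{-2}\le1+L/\pi$. By (2.5) and the trivial bound $\mathcal R_n(t)\le t$,

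$$\sup_{t\le1}\mathcal R_n(t)\le Cd(1+L)/n\qquad(n\ge1),$$

whatever the arithmetic of the periods. Distinct periods close enough to $1$ produce a cluster of size $d$ near $2\pi$. The worst risk over periods in $[1,2]$ therefore has exact order $\min\{1,d^2/n\}$.

**Example 3** (Infinitely many cycles)**.** Allow all finite sums of bounded cycles whose periods come from a sequence $(\tau_j)$ with pairwise irrational ratios. Then case (a) holds if and only if $\sum\tau_j<\infty$. Indeed, if the sum converges, the convolution of the uniform densities on the intervals $[0,\tau_j]$ is smooth and compactly supported, and its derivative is orthogonal to $\mathcal C$. If the sum diverges, $m_\kappa\equiv\infty$ for all $\kappa$. The claim follows from the equivalences (4.1) below.

**Example 4** (Ordinary density does not decide)**.** Let $S$ consist of $0$, of $\lfloor2^kk^{-a}\rfloor$ points in each interval $[2^k,2^k+1]$, $k\ge1$, and of their negatives. Let $\mathcal C$ be the nonnegative trigonometric polynomials with these frequencies. For every $a>0$, the set $S$ has density zero and $v(t)<\infty$. For large $\kappa$, however, $Q(\kappa)$ is finite exactly when $\sum k^{-2a}$ is. By (4.1), case (a) holds if and only if $a>1/2$.

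## 3. Some Technical Lemmas

We use the Fourier transform $\mathcal Ff(z)=\int f(s)e^{izs}ds$ and the spaces

$$H^2=\mathcal FL^2[0,\infty),\qquad K_n=\mathcal FL^2[0,n]=\{G\in H^2:\ e^{inx}\overline G\in H^2\}.$$

Unlabelled norms are $L^2$ norms, and $d\omega=dx/(\pi(1+x^2))$. Standard Hardy space theory is used freely. We also use three published results.

* **Completeness** [1]. The equality $\mathcal E_n=L^2[0,n]$ holds if $n<2\pi D(S)$ and fails if $n>2\pi D(S)$. This is needed only to express our criterion through $D(S)$.
* **Synthesis** [11, Sections 7.2 and 7.8]. A weak-* closed translation-invariant subspace of $L^\infty(\mathbb R)$ with discrete spectrum is the weak-* closed span of its exponentials.
* **Factorization** [14]. If $[a,b]$ is the smallest interval supporting $f\in L^1$, then $\mathcal Ff(z)=cz^ke^{i(a+b)z/2}\lim_{R\to\infty}\prod_{0<|\zeta|<R}(1-z/\zeta)$, where $\zeta$ runs over the zeros.

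The definitions of $\mathcal E_n$, $P_n$, $m_\kappa$ and $Q$ make sense for any $S\subset\mathbb R$. Put

$$V_n(t)=\|P_nh_t\|^2=\min\{\|w\|^2:\ w\in L^2[0,n],\ \mathcal Fw=b_t\text{ on }S\}.\tag{3.1}$$

Both $V_n(t)$ and $Q(\kappa)$ are the suprema of their values over finite subsets of $S$. The number $m_\kappa(\xi)$ increases with $S$ and decreases with $\kappa$.

**Lemma 1.** *Let $\mathcal C$ satisfy* (1.1) *and let $0<t\le n$. Then $\hat\psi_n(t)$ is unbiased. If $\Lambda(n)>0$, then*

$$Var(\hat\psi_n(t))=\mu^2A_n+\sigma^2\Big(p_nA_n+(1-p_n)\frac{\Lambda(t)^2}{\Lambda(n)}\Big),\tag{3.2}$$

*where $A_n=\int_0^nw_n^2\lambda$ and $p_n=(1-e^{-\Lambda(n)})/\Lambda(n)$. Furthermore, $\mathcal R_n(t)=V_n(t)$, and $\hat\psi_n(t)$ attains this risk. Every unbiased estimator has variance at least $\mu^2\theta V_n(t)$ at the constant intensity $\theta>0$.*

**Proof.** We first show that $\mathcal C$ spans a dense subspace of $\mathcal E_n$. A function $g\in L^2[0,n]$ orthogonal to $\mathcal C$ is orthogonal to $\mathcal M$, hence to $\mathcal E_n$. Conversely, let $g\neq0$ be orthogonal to $\mathcal E_n$. The entire function $\mathcal Fg$ vanishes on $S$, so $S$ is discrete. Synthesis then shows that $g$ is orthogonal to $\mathcal C$. It follows that $\int_0^nw_n\lambda=\Lambda(t)$ for all $\lambda\in\mathcal C$, and that

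$$V_n(t)=\sup_{f\in\mathcal C-\mathcal C}\frac{(\int_0^tf)^2}{\int_0^nf^2}.\tag{3.3}$$

Given $N$, the mean of $\hat\psi_n(t)$ is $\mu\hat\Lambda_n(t)$. This remains true when $N(n)=0$, since then $\hat\Lambda_n(t)=0$. Hence the estimator is unbiased. On $\{N(n)>0\}$ its conditional variance is $\sigma^2\hat\Lambda_n(t)^2/N(n)$. Given $N(n)=m$, the points are i.i.d. with density $\lambda/\Lambda(n)$, so

$$\mathbf E\big(\hat\Lambda_n(t)^2/m\ \big|\ N(n)=m\big)=\frac{A_n}{\Lambda(n)}+(m-1)\frac{\Lambda(t)^2}{\Lambda(n)^2}.$$

Averaging over $m\ge1$ and using $Var(\hat\Lambda_n(t))=A_n$ gives (3.2). By the Cauchy–Schwarz inequality, $\Lambda(t)^2\le A_n\Lambda(n)$. The variance is therefore at most $\mathbf EX_1^2\,\|\lambda\|_\infty V_n(t)$.

For the lower bound, take $X_1\equiv1$ and $f=f_1-f_2$ with $f_1,f_2\in\mathcal C$. Consider the intensities

$$\lambda_a=K+(b+a)f_1+(b-a)f_2\in\mathcal C,\qquad |a|\le b=K^{3/4}.$$

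The Fisher information for $a$ is at most $K^{-1}\int_0^nf^2$. The prior $b^{-1}\cos^2(\pi a/2b)$ has information $\pi^2/b^2$. By the van Trees inequality [4], every estimator has, for some $a$, mean-squared error at least

$$\frac{(\int_0^tf)^2}{K^{-1}\int_0^nf^2+\pi^2K^{-3/2}}.$$

Since $\|\lambda_a\|_\infty\le K+O(K^{3/4})$, letting $K\to\infty$ and using (3.3) gives $\mathcal R_n(t)\ge V_n(t)$.

Finally, let $\tilde\psi$ be unbiased, with finite variance at $\lambda\equiv\theta$. For $f\in\mathcal C$, the likelihood ratio of $\theta+af$ to $\theta$ has, at $a=0$, the right derivative $Z_f=\theta^{-1}\int_0^nf\,(dN-\theta\,ds)$ in mean square. Hence $Cov(\tilde\psi,Z_f)=\mu\int_0^tf$. By linearity this holds for all $f\in\mathcal C-\mathcal C$. Since $Var(Z_f)=\theta^{-1}\int_0^nf^2$, the last claim follows from (3.3). ∎

Now let $S$ be finite, fix $\kappa$, and write $r_\xi=m_\kappa(\xi)/\kappa$. Then $r_\xi\ge1/\kappa$ and $Q=\sum r_\xi/\langle\xi\rangle^2$. For each $\xi$ fix an interval $I_\xi\ni\xi$ of length $r_\xi$ that contains at least $\kappa r_\xi$ points of $S$. Every such point $\zeta$ has $r_\zeta\ge r_\xi$. We shall repeatedly use the following fact:

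$$\text{an interval of length at most }R\text{ contains at most }\kappa R\text{ points }\xi\text{ with }r_\xi\le R.\tag{3.4}$$

Indeed, if it contains $m>\kappa R$ points of $S$, then each of them has $r_\xi\ge m/\kappa>R$.

The next lemma drives both the upper and the lower bound.

**Lemma 2.** *Let $0<\delta\le10^{-4}$. Let $S$ be finite, with $r_\xi\le\delta^2\langle\xi\rangle/4$ for all $\xi\in S$. There are numbers $y_\xi$ such that*

$$r_\xi/\delta\le y_\xi\le\delta\langle\xi\rangle,\qquad \sum_\xi\frac{y_\xi}{\langle\xi\rangle^2}\le C_\delta Q,\tag{3.5}$$

$$\sum_{|\xi-x|\le\langle x\rangle/2}\frac{y_\xi}{(x-\xi)^2+y_\xi^2}\le(\pi+C_0\delta^{1/4})\kappa\qquad(x\in\mathbb R).\tag{3.6}$$

*Here $C_0$ is absolute and $C_\delta$ depends only on $\delta$.*

**Proof.** Select a longest $I_\xi$, discard the intervals that meet it, and repeat. This gives disjoint intervals $I_{c_j}$ of lengths $\ell_j=r_{c_j}$. For every $\xi$ there is a $j$ with $r_\xi\le\ell_j$ and $|\xi-c_j|\le2\ell_j$. By disjointness,

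$$\sum_j\kappa\ell_j^2/\langle c_j\rangle^2\le4Q.\tag{3.7}$$

Let $d(x,x')=|\int_x^{x'}ds/\langle s\rangle|$ and $a_j=4\ell_j/(\delta\langle c_j\rangle)\le\delta$. Define

$$\phi_j(x)=\frac{a_j}{(1+\delta\,d(x,c_j)/a_j)^2},\qquad \alpha=\max_j\phi_j,\qquad y(x)=\langle x\rangle\alpha(x),\qquad y_\xi=y(\xi).$$

The function $\alpha$ is at most $\delta$ and is $2\delta$-Lipschitz for $d$. Hence $y(x)\le\delta\langle x\rangle$, and $y$ is $3\delta$-Lipschitz in the ordinary sense.

If $r_\xi\le\ell_j$ and $|\xi-c_j|\le2\ell_j$, then $\langle s\rangle\ge\langle c_j\rangle/2$ for $s$ between $\xi$ and $c_j$. So $d(\xi,c_j)\le\delta a_j$ and $\phi_j(\xi)\ge a_j/2$. This gives $y_\xi\ge\ell_j/\delta\ge r_\xi/\delta$.

If $\alpha(\xi)=\phi_j(\xi)$, then $r_\xi\le y_\xi\le a_j\langle\xi\rangle$. Therefore

$$\sum_\xi\frac{y_\xi}{\langle\xi\rangle^2}\le\sum_j\ \sum_{\xi:\ r_\xi\le a_j\langle\xi\rangle}\frac{\phi_j(\xi)}{\langle\xi\rangle}.$$

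For fixed $j$, cut the line into intervals of $d$-length $a_j$, starting from $c_j$. Let $b$ be the maximum of $\langle s\rangle$ on one of them. That interval has length at most $a_jb$, and $\langle s\rangle\ge b/e$ on it. By (3.4), it contains at most $\kappa a_jb$ of the points in the inner sum. The inner sum is thus at most $2e\kappa a_j^2\sum_{k\ge0}(1+\delta k)^{-2}$. With (3.7), this proves (3.5).

To prove (3.6), fix $x$ and write $y=y(x)$ and $R_\xi=|\xi-x|$.

First consider the points with $R_\xi\le\delta^{-3/4}y$. They satisfy $|y_\xi-y|\le3\delta^{1/4}y$, and so $r_\xi\le2\delta y$. By (3.4), at most $2\kappa(R+\delta y)$ of them have $R_\xi\le R$. Integration by parts bounds the sum of $y/(R_\xi^2+y^2)$ over these points by $(\pi+2\delta)\kappa$. Replacing $y$ by $y_\xi$ costs a factor $1+O(\delta^{1/4})$.

The remaining points have $\delta^{-3/4}y<R_\xi\le\langle x\rangle/2$. For them, $r_\xi\le y_\xi\le y+3\delta R_\xi\le R_\xi$. So at most $2\kappa R$ of them have $R_\xi\le R$. Choose $j$ with $\alpha(\xi)=\phi_j(\xi)\le a_j$. The triangle inequality gives

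$$\alpha(x)\ge\phi_j(x)\ge\frac{\alpha(\xi)^3}{(\alpha(\xi)+d(x,\xi))^2}.$$

Since $\langle\xi\rangle\le\frac32\langle x\rangle$ and $\langle\xi\rangle d(x,\xi)\le3R_\xi$, we obtain $y_\xi^3\le24\,yR_\xi^2$. These points therefore contribute at most

$$3y^{1/3}\sum R_\xi^{-4/3}\le8\kappa y^{1/3}\int_{\delta^{-3/4}y}^\infty R^{-4/3}\,dR=24\kappa\delta^{1/4}.\qquad∎$$

**Lemma 3.** *Let $0<\epsilon\le1/2$ and $t_0>0$. There is $C=C(\epsilon,t_0)$ such that, for every $S\subset\mathbb R$, $n\ge1$ and $0<t\le\min\{t_0,n\}$,*

$$V_n(t)\le C\big(Q(\kappa)+n^{-2}\big),\qquad\kappa=(1-\epsilon)n/2\pi.$$

**Proof.** We may assume that $S$ is finite. We shall construct $G\in K_n$ that vanishes on $S$ and is close to $b_t$.

Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[0,1-\epsilon/2]$. Let $k$ be the Schwartz function with $\int k(s)e^{-ias}ds=\chi(a)$. Fix $\delta\le10^{-4}$, depending only on $\epsilon$, such that

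$$\delta\int s^2|k(s)|\,ds\le1,\qquad\frac{(1+C_0\delta^{1/4}/\pi)(1-\epsilon)}{1-2\delta}\le1-\frac{3\epsilon}4.$$

Since $V_n(t)\le t_0$, we may assume that $Q$ is below a small constant depending on $\epsilon$. Put $\beta=\delta^2/4$. If some $r_\xi>\beta\langle\xi\rangle$, the points of $I_\xi$ alone give $Q\ge\kappa\beta^2/4\ge\beta^2/16\pi$. So we may assume that Lemma 2 applies.

*Step 1: a rational function vanishing on $S$.* Put $\eta_\xi=y_\xi/(1+\xi^2)$ and $q_\xi(z)=\eta_\xi(1+\xi z)$. Define

$$B(z)=\prod_{\xi\in S}\frac{z-\xi}{z-\xi+iq_\xi(z)},\qquad\Theta(z)=\prod_{\xi\in S}\frac{z-\xi-iq_\xi(z)}{z-\xi+iq_\xi(z)}.$$

By (3.5), $|\eta_\xi\xi|\le2\delta$. The pole of the factor indexed by $\xi$ has imaginary part $-y_\xi/(1+\eta_\xi^2\xi^2)\le-y_\xi/2$. Thus $B$ and $\Theta$ are bounded and analytic in the upper half-plane. On the real line,

$$|B|\le1,\qquad|\Theta|=1,\qquad\overline B=B\overline\Theta.$$

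The form of $q_\xi$ gives $B(i)=\prod(1+\eta_\xi)^{-1}$. Consequently,

$$\int|1-B|^2d\omega\le2-2B(i)\le2\sum\eta_\xi\le CQ.\tag{3.8}$$

*Step 2: the phase of $\Theta$.* Write $\Theta=e^{i\varphi}$ on $\mathbb R$. Since $q_\xi(x)=y_\xi+\eta_\xi\xi(x-\xi)$,

$$0\le\varphi'(x)=\sum_\xi\frac{2y_\xi}{(x-\xi)^2+q_\xi(x)^2}\le\frac2{1-2\delta}\sum_\xi\frac{y_\xi}{(x-\xi)^2+y_\xi^2}.\tag{3.9}$$

If $|x-\xi|>\langle x\rangle/2$, then $\langle\xi\rangle\le3|x-\xi|$. Such points add at most $9C_\delta Q$ to the last sum. By (3.6), the choice of $\delta$ and the smallness of $Q$,

$$0\le\varphi'\le(1-\epsilon/2)n.$$

Each term of $\varphi'$ is a multiple of a Poisson kernel of height at least $y_\xi/2\ge1/(2\delta\kappa)$. Hence $|\varphi''|\le2\delta\kappa\varphi'\le\delta n^2$.

Set $\Theta_0(x)=\int\Theta(x-s/n)k(s)\,ds$. Taylor's formula gives

$$\big|\Theta(x-s/n)-\Theta(x)e^{-i\varphi'(x)s/n}\big|\le\delta s^2/2.$$

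As $\chi(\varphi'(x)/n)=1$, we get $\|\Theta-\Theta_0\|_\infty\le1/2$. By partial fractions, $\Theta$ is the Fourier transform of a finite measure on $[0,\infty)$. So $\Theta_0$ is the transform of a finite measure on $[0,n]$.

*Step 3: reduction to a record of length $n$.* Let $\Pi_a$ be the orthogonal projection onto $e^{iax}H^2$. Define $\mathcal T:H^2\to e^{inx}H^2$ by $\mathcal TU=\Pi_n(\Theta U)$. For $W\in e^{inx}H^2$ we have $\overline{\Theta}_0W\in H^2$. Therefore

$$\|\mathcal T^*W\|=\|\Pi_0(\overline\Theta W)\|\ge\|W\|-\|(\overline\Theta-\overline\Theta_0)W\|\ge\|W\|/2.$$

It follows that $U=b_t-\mathcal T^*(\mathcal T\mathcal T^*)^{-1}\mathcal Tb_t$ lies in $H^2$ and satisfies

$$\Theta U\in K_n,\qquad\|b_t-U\|\le2\|\mathcal Tb_t\|.$$

By Plancherel's theorem, $\|\mathcal Tb_t\|\le n^{-1}\|(\Theta b_t)'\|\le n^{-1}(\|\varphi'b_t\|+\|b_t'\|)$. Here $\|b_t'\|\le C$ and $|b_t(x)|\le C/\langle x\rangle$. Using (3.9), (3.5) and $1\le\kappa r_\xi$,

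$$\|\varphi'b_t\|^2\le Cn\int\varphi'\,d\omega\le Cn\sum_\xi\frac{1+y_\xi}{\langle\xi\rangle^2}\le Cn^2Q.$$

Thus $\|b_t-U\|^2\le C(Q+n^{-2})$.

Now put $G=BU$. The functions

$$e^{inx}\overline U=\Theta\,e^{inx}\overline{\Theta U},\qquad e^{inx}\overline G=B\,e^{inx}\overline{\Theta U}$$

belong to $H^2$. So $U$ and $G$ belong to $K_n$. In particular they are continuous, and $G$ vanishes on $S$. By (3.1) and (3.8),

$$2\pi V_n(t)\le\|b_t-G\|^2\le2\|(1-B)b_t\|^2+2\|b_t-U\|^2\le C(Q+n^{-2}).\qquad∎$$

For the converse we use

$$h_*(s)=e^{-s}h_1(s),\qquad b_*(z)=\mathcal Fh_*(z)=\frac{1-e^{iz-1}}{1-iz}.$$

The function $b_*$ is outer. In the closed upper half-plane, $|b_*(z)|$ is comparable to $|z+i|^{-1}$, and $|b_*'/b_*|\le2$.

**Lemma 4.** *Let $0<\epsilon\le1/2$. There are $\gamma,C>0$, depending only on $\epsilon$, with the following property. Let $G\in K_n$ be nonzero and vanish on a set $S\subset\mathbb R$. Put*

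$$u=\log|G/b_*|,\qquad u_1=|u|\mathbf 1_{\{|u|>\gamma\}},\qquad E=\int\frac{u_1(s)}{\langle s\rangle^2}\,ds<\infty.$$

*If $n\ge C(1+E)$, then $Q(\kappa)\le CE$ for $\kappa=(1+\epsilon)n/2\pi$.*

**Proof.** Again we may take $S$ finite. Write $G=JO$ with $J$ inner and $O$ outer. Then $e^{inx}\overline O=Je^{inx}\overline G\in H^2$, so $O\in K_n$. The entire function $O$ vanishes on $S$ and has no zeros in the open upper half-plane. Being outer, it is the transform of a function whose smallest supporting interval is $[0,n']$ for some $n'\le n$. By the factorization theorem,

$$e^{ny/2}\,|O(x+iy)|\Big/\prod_{\zeta\in S}|x+iy-\zeta|$$

is nondecreasing in $y>0$. Also, $\log|O/b_*|$ is the Poisson integral of $u$. Taking the logarithmic derivative in $y$ and using $|u|\le\gamma+u_1$ gives

$$\sum_{\zeta\in S}\frac y{(x-\zeta)^2+y^2}\le\frac n2+2+\frac\gamma y+\frac1\pi\int\frac{u_1(s)\,ds}{(x-s)^2+y^2}.\tag{3.10}$$

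Choose $\rho\in(0,1)$ such that

$$\frac{2\arctan(1/\rho)}{\pi(1+2\rho)}(1+\epsilon)\ge1+\frac{3\epsilon}4,$$

and set $\gamma=\epsilon\rho^2/8$. Fix $\xi\in S$ and take $y=\rho^2r_\xi$. Average (3.10) over $x$ in the interval obtained by extending $I_\xi$ by $\rho r_\xi$ at each end. The average of the left side is at least

$$\frac{2\kappa\arctan(1/\rho)}{1+2\rho}\ge\frac n2+\frac{3\epsilon n}8.$$

On the right, $\gamma/y\le\epsilon n/8$ because $r_\xi\ge1/n$, and $2\le\epsilon n/8$ if $C$ is large. For these $x$ we also have $(\xi-s)^2+r_\xi^2\le9\rho^{-4}((x-s)^2+y^2)$. Hence there is $c=c(\epsilon)>0$ such that

$$\int\frac{u_1(s)\,ds}{(\xi-s)^2+r_\xi^2}\ge cn\qquad(\xi\in S).\tag{3.11}$$

Take $\delta=10^{-4}$. If $r_\xi>\delta^2\langle\xi\rangle/4$, then $\langle s\rangle^2$ is at most an absolute multiple of $(\xi-s)^2+r_\xi^2$. The left side of (3.11) is then at most an absolute multiple of $E$, which is impossible for large $C$. So Lemma 2 applies.

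Let $S'=\{\xi\in S:\ y_\xi\le2C_\delta r_\xi\}$. By (3.5),

$$\sum_{\xi\in S'}r_\xi/\langle\xi\rangle^2\ge Q/2.$$

On $S'$, the numbers $r_\xi$ and $y_\xi$ are comparable. For $|\xi-s|\le\langle s\rangle/2$, use (3.6) and $\langle\xi\rangle\ge\langle s\rangle/2$. For the other points, use $(\xi-s)^2\ge\langle s\rangle^2/4$. This gives, with an absolute constant $C_1$,

$$\sum_{\xi\in S'}\frac{r_\xi}{\langle\xi\rangle^2\,((\xi-s)^2+r_\xi^2)}\le\frac{C_1(n+Q)}{\langle s\rangle^2}.$$

Multiply (3.11) by $r_\xi/\langle\xi\rangle^2$ and sum over $S'$. We obtain $cnQ/2\le C_1(n+Q)E$. If $n\ge4C_1E/c$, this yields $Q\le4C_1E/c$. ∎

## 4. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Unbiasedness and minimaxity are in Lemma 1, which also gives $\mathcal R_n=V_n$. We claim that

$$D(S)<\infty\iff\mathcal E_n\ne L^2[0,n]\text{ for some }n\iff Q(\kappa_0)<\infty\text{ for some }\kappa_0.\tag{4.1}$$

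The first equivalence is the completeness theorem. If $\mathcal E_n\ne L^2[0,n]$, some nonzero $G\in K_n$ vanishes on $S$. It belongs to $K_{n'}$ for all $n'\ge n$, so Lemma 4 with large $n'$ gives a finite $Q(\kappa_0)$. Conversely, $Q(\kappa)\le\kappa_0Q(\kappa_0)/\kappa$ for $\kappa\ge\kappa_0$. If $Q(\kappa_0)<\infty$, Lemma 3 gives $V_n(1)\to0$, whereas completeness would force $V_n(1)=1$. This proves (4.1).

In case (b), $P_n$ is the identity and $V_n(t)=t$. Both assertions follow from Lemma 1.

In case (a), $S$ is discrete. Since $m_{\kappa_0}\ge1$ and $|b_t(0)|=t$, we have $0<v(t)<\infty$. Moreover,

$$e_R:=\sum_{\xi\in S,\ |\xi|>R}\frac{m_{\kappa_0}(\xi)}{\langle\xi\rangle^2}\to0\qquad(R\to\infty).$$

Let $T=S\cap[-R,R]$ and $v_R=\sum_T|b_t(\xi)|^2$. The function $g_R$ is real and lies in $\mathcal E_n$. It satisfies $\int_0^nw_ng_R=\int_0^tg_R=v_R$ and $M[g_R^2]=v_R$. Therefore

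$$n\int_0^n(w_n-g_R/n)^2=nV_n(t)-v_R+o(1)\qquad(n\to\infty).\tag{4.2}$$

Letting $R\to\infty$, we get $\liminf nV_n(t)\ge v(t)$.

For the reverse inequality, fix $\rho\in(0,1)$ and put $n_1=(1-\rho)n$. Apply Lemma 3, with $\epsilon=1/2$, to $S\setminus T$ on $[0,\rho n]$. For large $n$ it gives $f\in L^2[0,\rho n]$ with

$$\mathcal Ff=b_t\text{ on }S\setminus T,\qquad n\|f\|^2\le Ce_R/\rho+o(1),$$

where $C$ depends only on $t$.

The normalized Gram matrix on $[0,n_1]$ of the finitely many exponentials indexed by $T$ tends to the identity. So there are coefficients $a_\xi\to1$ such that

$$k(s)=\frac1{n_1}\sum_{\xi\in T}a_\xi e^{-i\xi s}\,\mathbf 1_{[0,n_1]}(s)$$

satisfies $\mathcal Fk=1$ on $T$. The contribution of $\xi$ to $\mathcal Fk(x)$ has modulus at most $|a_\xi|\min\{1,2/(n_1|x-\xi|)\}$. Hence $|\mathcal Fk|\le2$ on $\mathbb R$ for large $n$.

On $[t,n_1]$ we have $k*h_t=n_1^{-1}\sum_Ta_\xi b_t(\xi)e^{-i\xi s}$. On the two remaining intervals of length $t$, it is $O(1/n)$. Thus $n_1\|k*h_t\|^2\to v_R$.

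For large $n$, the function $w=k*h_t+f-k*f$ is supported in $[0,n]$. Since

$$b_t-\mathcal Fw=(1-\mathcal Fk)(b_t-\mathcal Ff),$$

it satisfies $\mathcal Fw=b_t$ on all of $S$. By (3.1),

$$\limsup_{n\to\infty}\sqrt{nV_n(t)}\le\sqrt{\frac{v(t)}{1-\rho}}+3\sqrt{\frac{Ce_R}\rho}.$$

Let $R\to\infty$ and then $\rho\to0$ to obtain (2.3). ∎

**Proof of Theorem 2.** Since $0\in S$, we have $Q(\kappa)\ge1/\kappa$. The upper bound therefore follows from Lemmas 1 and 3.

For the lower bound, put $\overline V=\sup_{t\le1}V_n(t)$. We may assume that $\overline V$ is below a small constant depending on $\epsilon$. The constants lie in $\mathcal E_n$, so $\overline V\ge1/n$. Thus $n$ is as large as we need.

The identity $h_*=e^{-1}h_1+\int_0^1e^{-t}h_t\,dt$ expresses $h_*$ as a convex combination of the $h_t$. Hence $\|P_nh_*\|^2\le\overline V$. The function $G=\mathcal F(h_*-P_nh_*)$ lies in $K_n$ and vanishes on $S$. For $F=G/b_*$ we have $(F-1)/(z+i)\in H^2$ and

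$$\beta^2:=\int|F-1|^2d\omega\le C\overline V\le1/4.$$

Put $a=F(i)-1=\int(F-1)\,d\omega$. Then $|a|\le\beta$, and in particular $G\ne0$. With $u=\log|F|$, Jensen's inequality gives

$$\int u\,d\omega\ge\log|1+a|\ge\operatorname{Re}a-|a|^2.$$

Since $\int|F|^2d\omega=1+2\operatorname{Re}a+\beta^2$, it follows that

$$\int(e^{2u}-1-2u)\,d\omega\le3\beta^2.$$

The integrand is nonnegative, and it is at least $c_\gamma|u|$ where $|u|>\gamma$. So the quantity $E$ of Lemma 4 is at most $C\overline V$. In particular $E\le1$, and that lemma applies. It gives $Q((1+\epsilon)n/2\pi)\le C\overline V$. ∎

**Proof of Theorem 3.** We first show that $f=\lambda e^{-i\eta s}$ has a mean value for every real $\eta$. Since $S$ is discrete, there is a Schwartz function $k$ with $\int k=1$ whose transform vanishes at the nonzero points of $S+\eta$. Convolution with $k$ maps each exponential $e^{-i(\xi+\eta)s}$, $\xi\in S$, to a constant. By synthesis, $k*f$ is constant. Since $n^{-1}\int_0^n(f-k*f)\to0$, the mean $M[f]$ exists. Hence $\theta$ and every $M[g_R^2\lambda]$ exist.

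By (4.2) and (2.3),

$$\limsup_{n\to\infty}\ n\int_0^n(w_n-g_R/n)^2\lambda\le\|\lambda\|_\infty\,(v(t)-v_R).\tag{4.3}$$

By the triangle inequality, every limit point of $\sqrt{nA_n}$ lies within $(\|\lambda\|_\infty(v(t)-v_R))^{1/2}$ of $M[g_R^2\lambda]^{1/2}$. This distance tends to zero with $R$. So $\lim_nnA_n$ and $\Gamma(t)$ exist and are equal. If $\theta>0$, then $\Lambda(n)\sim\theta n$ and $p_n\to0$. Substituting in (3.2) gives (2.6).

For the limit law, write

$$\hat\psi_n(t)-\psi(t)=\mu\big(\hat\Lambda_n(t)-\Lambda(t)\big)+\hat\Lambda_n(t)(\hat\mu_n-\mu).$$

Since $g_R$ is bounded, $n^{-1/2}\int_0^ng_R\,(dN-\lambda\,ds)$ is asymptotically centered normal with variance $M[g_R^2\lambda]$. By (4.3), it approximates $\sqrt n(\hat\Lambda_n(t)-\Lambda(t))$ in mean square as $n\to\infty$ and then $R\to\infty$. The latter variable is therefore asymptotically centered normal with variance $\Gamma(t)$.

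Given $N$, the law of $\sqrt{N(n)}(\hat\mu_n-\mu)$ depends only on $N(n)$. It tends to the centered normal law with variance $\sigma^2$. Also, $N(n)/n\to\theta$ and $\hat\Lambda_n(t)\to\Lambda(t)$ in probability. The two terms of the decomposition, multiplied by $\sqrt n$, are thus asymptotically independent and normal, and their variances sum to (2.6). ∎
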